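# WBIC at the Boundary of Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The widely applicable Bayesian information criterion (WBIC) agrees with the Bayes free energy to order $\log n$ when the true distribution is fixed. However, the choice between two nested models switches when the true distribution is at divergence of order $(\log n)/n$ from the smaller model. We ask whether the two quantities agree there.

We determine the limits of both for analytic models, singular or not. They agree for all realizable alternatives if and only if the tangent measure of the prior is a uniform measure on the tangent cone, in the sense of geometric measure theory. This fails in overfitted normal mixtures, reduced rank regressions and three-layer networks. It holds in a singular model built on the Kowalski–Preiss cone.

We also introduce a real log canonical threshold that depends on the direction of approach. Whenever it is not constant, the error of WBIC reaches order $(\log n)^2$, while the error of Schwarz's BIC remains of order $\log n$. In the two-component normal mixture, every coefficient between $0$ and $1/4$ occurs.

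**Keywords.** Bayes free energy, WBIC, local alternatives, real log canonical threshold, uniform measure

## 1 Introduction

In mixtures, layered networks and low-rank regressions, different parameters can give the same distribution, and the Fisher information degenerates. Such models are called singular. The degeneracy occurs where a model meets its submodels, so it directly affects model selection.

Let $p(x|w)$ be a model and $\varphi(w)$ a prior on $W\subset\mathbb R^d$. For a sample $X_1,\dots,X_n$, the empirical loss and the Bayes free energy are
$$L_n(w)=-\frac1n\sum_{i=1}^n\log p(X_i|w),\qquad \mathcal F=-\log\int e^{-nL_n(w)}\varphi(w)dw .$$
Let $\hat w$ minimize $L_n$, and let $\mathbb E_w^\beta$ be the average under the density proportional to $e^{-n\beta L_n}\varphi$. Schwarz (1978) and Watanabe (2013) respectively approximate $\mathcal F$ by
$$\mathrm{BIC}=nL_n(\hat w)+\frac d2\log n,\qquad \mathrm{WBIC}=\mathbb E_w^{1/\log n}[nL_n(w)].$$
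For a fixed true distribution $p(x|w_0)$, Watanabe (2009, 2013) proved that both $\mathcal F$ and WBIC equal $nL_n(w_0)+\lambda\log n+o_p(\log n)$. Here $\lambda$ is the real log canonical threshold (RLCT).

Later theory also fixes the true distribution. Imai (2019a) identified a constant-order bias of WBIC, and Hayashi et al. (2025) related WBIC to WAIC. Numerical studies include Friel et al. (2017), Drton and Plummer (2017) and Imai (2019b), who observed that WBIC tends to select small models.

A fixed true distribution does not show where a criterion changes its decision. The change occurs when the gain in fit is comparable to the penalty, that is, at divergence of order $(\log n)/n$. This scale is special for WBIC. Its tempered posterior has effective sample size $n/\log n$, so it resolves exactly these divergences, and only partially. We therefore ask:

> In which models do WBIC and the Bayes free energy still agree at this scale?

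Moving distributions have been studied at divergence of order $1/n$. Watanabe and Amari (2003) treated the generalization error of layered models. Kariya and Watanabe (2018) and Kariya (2027) treated normal mixtures with shrinking priors. Rusakov and Geiger (2002) pointed out that model selection needs asymptotics that are uniform near singular points. To our knowledge, the question above has not been considered.

We prove four theorems. Theorem 1 gives the limits of WBIC and $\mathcal F$ at the scale $(\log n)/n$. Theorem 2 shows that, as the signal grows, the penalty of WBIC moves from $\lambda$ to half an integer, while that of $\mathcal F$ stays at $\lambda$. Theorem 3 answers the question by a necessary and sufficient condition. Theorem 4 shows that at the scale $(\log n)^2/n$, WBIC can be worse than BIC by a factor of order $\log n$.

Sections 2 and 3 fix the notation and the geometric objects. Section 4 states the results and Section 5 proves them. Section 6 works out three models. Sections 7 and 8 contain the discussion and the conclusion.

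## 2 Statistical Models and Notations

Fix $w_0\in W$ and put $p_0(x)=p(x|w_0)$. The inner product, norm and open balls of $\mathcal H=L^2(p_0)$ are written $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $B(v,r)$. The norm of $L^6(p_0)$ is $\|\cdot\|_6$. We write
$$K(w)=\int p_0(x)\log\frac{p_0(x)}{p(x|w)}dx,\qquad K_n(w)=L_n(w)-L_n(w_0),\qquad P_nG=\frac1n\sum_{i=1}^nG(X_i).$$
Prior probabilities are written $\varphi\{\cdot\}$. In estimates, $c$ and $C$ denote positive constants that may change from line to line.

The sample of size $n$ is drawn independently from a density $q_n$, which is absolutely continuous with respect to $p_0$.

**Definition.** Put $\eta_n=q_n/p_0-1$. The sequence $q_n$ has *signal $\theta$ at scale $t_n$* if $\eta_n/t_n\to\theta$ in $\mathcal H$. It is *realizable* if $q_n=p(\cdot|w_n)$ for some $w_n\in W$.

We use the two scales $t_n=\sqrt{(\log n)/n}$ and $t_n=(\log n)/\sqrt n$. Every $\theta\in\mathcal H$ with mean zero is a signal, as one sees by truncating it at $\pm t_n^{-1/2}$ and recentering.

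| Symbol | Name | Place |
|---|---|---|
| $\lambda,\ m$ | RLCT and multiplicity | Section 3 |
| $\Lambda(v)$ | directional RLCT | eq. (3) |
| $\mathcal C,\ \mathcal C_i,\ \lambda_i$ | tangent cone and its levels | eq. (4) |
| $\mu$ | tangent measure | Lemma 2 |
| $\gamma,\ \psi_\theta$ | Gaussian weighting of $\mu$ and its cumulant function | eq. (6) |
| $\ell_W,\ \ell_F$ | limiting penalties of WBIC and $\mathcal F$ | eq. (7) |

## 3 Singular Learning Theory

**Fundamental Conditions.** The following are assumed throughout.

(1) $W$ is compact, is the closure of its interior, and is defined by finitely many analytic inequalities.

(2) $\varphi=\varphi_1\varphi_2$, where $\varphi_1$ is analytic and positive almost everywhere on $W$, and $\varphi_2$ is smooth and positive.

(3) The densities $p(x|w)$ have a common support, are continuous in $w$, and differ from $p_0$ for almost every $w$. Moreover, one of the following holds, and it defines $s(w)$.

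- (3a) $s(w)=\log(p(\cdot|w)/p_0)$ extends to an $L^6(p_0)$-valued analytic function near $W$, and $\|e^{s(w)}\|_6$ is bounded on $\{\|s(w)\|\le\epsilon\}$ for some $\epsilon>0$.
- (3b) $s(w)=p(\cdot|w)/p_0-1$ extends to an $L^6(p_0)$-valued analytic function near $W$.

**Remark.** Condition (3a) is that of Watanabe (2013) with a moment bound added. It holds for analytic regression functions with bounded inputs and normal noise. Condition (3b) admits normal location mixtures, whose log density is not analytic where a weight vanishes.

The first lemma is the standard representation of Watanabe (2009, Chapter 6), in the form we need.

**Lemma 1.** *There are finitely many analytic maps $g_\alpha:[0,1]^d\to W$ whose images cover $W$, each with multi-indices $k,h$ and a continuous weight $\chi_\alpha\ge0$, such that*
$$s(g_\alpha(u))=u^ka_\alpha(u),\qquad a_\alpha(u)=\sum_\nu a_{\alpha\nu}u^\nu\ne0,\qquad \sum_\nu2^{|\nu|}\|a_{\alpha\nu}\|_6<\infty,\tag{1}$$
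*and, for every measurable $G\ge0$,*
$$\int G\varphi\,dw=\sum_\alpha\int G(g_\alpha(u))\chi_\alpha(u)u^hdu\ \ge\ c\sum_\alpha\int G(g_\alpha(u))u^hdu.\tag{2}$$

For each chart $\alpha$ and each $j$ with $k_j>0$, put
$$\lambda_{\alpha j}=\frac{h_j+1}{2k_j},\qquad \mathcal C_{\alpha j}=\{\tau a_\alpha(u):\ \tau\ge0,\ u\in[0,1]^d,\ u_j=0\}.$$
Each $\mathcal C_{\alpha j}$ is a closed cone. The RLCT is $\lambda=\min\lambda_{\alpha j}$, and $m$ is the largest number of indices attaining it in one chart.

**Definition.** The *directional RLCT* is
$$\Lambda(v)=\min\{\lambda_{\alpha j}:v\in\mathcal C_{\alpha j}\},\qquad\min\emptyset=\infty.\tag{3}$$
Let $\lambda=\lambda_1<\dots<\lambda_J$ be its finite values, and put
$$\mathcal C_i=\{\Lambda\le\lambda_i\},\qquad \mathcal C=\mathcal C_J,\qquad D_i(\theta)=\tfrac12\operatorname{dist}(\theta,\mathcal C_i)^2.\tag{4}$$
We call $\mathcal C$ the *tangent cone*.

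**Lemma 2.** *There is a nonzero measure $\mu$, supported in $\mathcal C_1$ and finite on balls, such that*
$$\lim_{t\to0}\frac1{t^{2\lambda}|\log t|^{m-1}}\int G(s(w)/t)\varphi(w)dw=\int G\,d\mu\tag{5}$$
*for every continuous $G$ with $|G(v)|\le Ce^{-\|v\|}$. It is homogeneous: $\mu(rS)=r^{2\lambda}\mu(S)$.*

**Lemma 3.** *For each $v\in\mathcal H$ and every sufficiently small $\delta>0$,*
$$\varphi\{w:\|s(w)/t-v\|<\delta\}=t^{2\Lambda(v)+o(1)}\qquad(t\to0).$$
*If $\Lambda(v)=\infty$, this set is empty for small $t$. At either scale, the signals of realizable sequences are exactly the elements of $\mathcal C$.*

Thus $\Lambda$, $\mathcal C$ and the *tangent measure* $\mu$ do not depend on the charts. We define a probability measure and its cumulant function by
$$\gamma(dv)\propto e^{-\|v\|^2/2}\mu(dv),\qquad \psi_\theta(t)=\log\int e^{t\langle\theta,v\rangle}\gamma(dv).\tag{6}$$
By homogeneity, $\|v\|^2$ has the $\chi^2$ distribution with $2\lambda$ degrees of freedom under $\gamma$. In particular, $\psi_\theta$ is real analytic on $\mathbb R$.

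**Example.** In a regular model with $w_0$ interior and $\varphi(w_0)>0$, the cone $\mathcal C$ is the span of the scores, and $\mu$ is a multiple of Lebesgue measure on it.

## 4 Main Results

Define
$$\ell_W(\theta)=\frac{\int\frac12\|v-\theta\|^2e^{-\|v-\theta\|^2/2}\mu(dv)}{\int e^{-\|v-\theta\|^2/2}\mu(dv)},\qquad \ell_F(\theta)=\min_{1\le i\le J}\{\lambda_i+D_i(\theta)\}.\tag{7}$$

**Theorem 1** (Limits at the Boundary of Selection). *If $q_n$ has signal $\theta$ at scale $\sqrt{(\log n)/n}$, then*
$$\begin{aligned}
\mathrm{WBIC}&=nL_n(w_0)+\{\ell_W(\theta)-\tfrac12\|\theta\|^2\}\log n+o_p(\log n),\\
\mathcal F&=nL_n(w_0)+\{\ell_F(\theta)-\tfrac12\|\theta\|^2\}\log n+o_p(\log n),\\
nL_n(\hat w)&=nL_n(w_0)+\{D_J(\theta)-\tfrac12\|\theta\|^2\}\log n+o_p(\log n).
\end{aligned}$$

We have $\ell_W(0)=\ell_F(0)=\lambda$, which is the known agreement at a fixed true distribution.

**Theorem 2** (Strong Signals). *For $\mu$-almost every $\theta$, we have $\ell_F(t\theta)=\lambda$ for all $t>0$, whereas*
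$$\lim_{t\to\infty}\ell_W(t\theta)=\kappa(\theta)/2\quad\text{for an integer }\kappa(\theta)\in\{1,\dots,d\}.$$

**Definition.** WBIC is *faithful* at $p_0$ if $\mathrm{WBIC}-\mathcal F=o_p(\log n)$ for every realizable sequence with $\|\eta_n\|^2=O((\log n)/n)$.

**Theorem 3** (Main Theorem). *The following are equivalent.*

*(i) WBIC is faithful at $p_0$.*

*(ii) The measure $\mu$ is uniform on $\mathcal C$. That is, $\mu(B(\theta,r))=\mu(B(0,1))\,r^{2\lambda}$ for all $\theta\in\mathcal C$ and $r>0$.*

*(iii) For every $\theta\in\mathcal C$, the law of $\langle\theta,v\rangle$ under $\gamma$ is $\mathcal N(0,\|\theta\|^2)$.*

*In this case $J=1$, $\operatorname{supp}\mu=\mathcal C$, and $2\lambda$ is an integer equal to the Hausdorff dimension of $\mathcal C$.*

*Moreover, $\ell_W=\ell_F$ for all signals, realizable or not, if and only if $\mathcal C$ is a finite-dimensional linear space and $\mu$ is a multiple of Lebesgue measure on it.*

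By Theorem 1, wherever WBIC is faithful, BIC with $\dim\mathcal C$ in place of $d$ is equally accurate.

**Theorem 4** (Errors of Order $(\log n)^2$). *Let $q_n$ have signal $\theta$ at scale $(\log n)/\sqrt n$. Suppose that the minimum in eq. (7) is attained at a single index $i$. Then*
$$\mathrm{WBIC}-\mathcal F=\{D_i(\theta)-D_J(\theta)+o_p(1)\}(\log n)^2,\qquad \mathrm{BIC}-\mathcal F=O_p(\log n).$$
*The coefficient lies in $[0,\lambda_J-\lambda_1]$. If $J\ge2$, every value in $(0,\lambda_2-\lambda_1)$ is attained by a realizable sequence.*

The first corollary applies Theorem 3 to the standard singular models. In (b) and (c), the noise is standard normal, and the input is bounded, has a density and satisfies $\mathbb E[xx^\top]=I$. We also assume there that the interior of $W$ contains a parameter for $p_0$ in which the weights of all spare hidden units vanish.

**Corollary 1.** *In each of the following cases, no prior satisfying Condition (2) makes WBIC faithful.*

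*(a) The model is a mixture of $H$ distributions $\mathcal N(b_j,1)$, with arbitrary weights and with means in a compact interval, and $p_0$ has fewer than $H$ components.*

*(b) The model is reduced rank regression from $\mathbb R^M$ to $\mathbb R^N$ with rank $H<\min(M,N)$, and $p_0$ has rank $H_0<H$.*

*(c) The regression function is $\sum_{j=1}^Ha_j\tanh(b_j\cdot x)$, and $p_0$ uses at most $H-2$ units.*

The second shows that the difference changes decisions.

**Corollary 2.** *Suppose that WBIC is not faithful, $\lambda>1/2$ and $\dim\mathcal H=\infty$. Then there are a realizable sequence and a regular competing model containing $p_0$ such that WBIC and $\mathcal F$ select different models with probability tending to one.*

The third gives a criterion that is accurate at the boundary of selection in every model.

**Corollary 3.** *Let $T=T_n\le\log n$ be integers tending to infinity, however slowly, and put*
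$$\mathcal F^*=\frac1T\sum_{l=1}^T\mathbb E_w^{l/T}[nL_n]+\frac{\mathbb E_w^{1/(\log n)^2}[nL_n]-\mathbb E_w^1[nL_n]}{\log n}.$$
*Under the assumption of Theorem 1, $\mathcal F^*-\mathcal F=o_p(\log n)$. If $J=1$, this also holds with $T=1$.*

## 5 Proofs of Main Results

### 5.1 Proof of Lemma 1

We use Hironaka's (1964) resolution theorem in the following form (Watanabe 2009, Chapter 2). Near any point, a nonzero analytic function becomes locally a monomial times a unit after a proper analytic map $g$. This map is an isomorphism off the zero set, and its Jacobian has the same local form.

Apply the theorem to the product of $\|s\|^2$, $\varphi_1$ and the nonzero functions defining $W$. Each factor becomes a monomial times a unit. In particular, $\|s(g(u))\|$ is comparable to some $|u^k|$.

For every $\zeta\in\mathcal H$, the analytic function $\langle\zeta,s(g(u))\rangle$ is $O(|u^k|)$, so it is divisible by $u^k$. Hence the power series of $s\circ g$ is divisible by $u^k$, and the quotient has no zero. After shrinking and rescaling the chart, we obtain eq. (1).

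By compactness, finitely many charts suffice. Take a partition of unity, split each chart into orthants, and keep the orthants mapped into $W$. This gives the equality in eq. (2). The inequality holds because $g$ is injective on each open orthant, where $\varphi(g(u))|\det g'(u)|\ge cu^h$.

The images of the closed orthants form a compact set containing almost every point of $W$. By Condition (1), this set is $W$. (Q.E.D.)

### 5.2 Proof of Lemma 2

Charts with $k=0$ contribute $O(e^{-c/t})$. In any other chart, let $\lambda_\alpha=\min_j\lambda_{\alpha j}$ be attained exactly for $j\le m_\alpha$. Let $y$ denote the remaining coordinates, with exponents $k'$ and $h'$.

Substitute $u_j^{k_j}=e^{-Z\omega_j}$ for $j\le m_\alpha$, where $Z>0$ and $\omega$ lies in the unit simplex. Then replace $Z$ by $\tau=u^k/t$. This gives
$$u^hdu=c_\alpha t^{2\lambda_\alpha}Z^{m_\alpha-1}\,\tau^{2\lambda_\alpha-1}y^{h'-2\lambda_\alpha k'}\,d\tau\,dy\,d\omega,\qquad Z=\log\frac{y^{k'}}{t\tau}>0,$$
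where $d\omega$ is the uniform probability. All exponents of $y$ exceed $-1$.

For $t<1/e$ we have $Z/|\log t|\le1+|\log\tau|$, and also $|G(\tau a_\alpha(u))|\le Ce^{-c\tau}$. As $t\to0$, we have $Z/|\log t|\to1$ and $u\to(0,y)$ almost everywhere.

Dominated convergence now gives eq. (5). The measure $\mu$ is the sum, over the charts with $(\lambda_\alpha,m_\alpha)=(\lambda,m)$, of the images of
$$c_\alpha\chi_\alpha(0,y)\,\tau^{2\lambda-1}y^{h'-2\lambda k'}d\tau\,dy\quad\text{under}\quad(\tau,y)\mapsto\tau a_\alpha(0,y).\tag{8}$$
Its support, finiteness and homogeneity can be read from this formula. Applying the same computation to the lower bound in eq. (2) shows that $\mu\ne0$. (Q.E.D.)

### 5.3 Proof of Lemma 3

*Upper bound.* Call a pair $(\alpha,j)$ excluded if $\lambda_{\alpha j}<\Lambda(v)$. Take $\delta$ smaller than the distance from $v$ to every excluded cone $\mathcal C_{\alpha j}$.

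By compactness, the condition $\|u^ka_\alpha(u)/t-v\|<\delta$ forces $u_j\ge c$ for every excluded $j$. It also forces $u^k\le Ct$. Hence the product $\Pi(u)$ of the factors $u_j^{k_j}$ that are not excluded is at most $Ct$.

If $\Lambda(v)=\infty$, then $\Pi=1$, and the set is empty for small $t$. Otherwise $\int\Pi^{-2l}u^hdu<\infty$ for every $0<l<\Lambda(v)$. Markov's inequality then bounds the prior mass by $C_lt^{2l}$.

*Lower bound.* Write $v=\tau_0a_\alpha(u^0)$ with $u_j^0=0$ and $\lambda_{\alpha j}=\Lambda(v)$. Restrict the other coordinates to a small closed box in $(0,1)^{d-1}$ near those of $u^0$. Restrict $u_j$ by $\tau_0\le u^k/t\le\tau_0+\delta'$.

For small $\delta'$ and $t$, these points satisfy $\|s/t-v\|<\delta$. Their $u^hdu$-measure is at least $ct^{(h_j+1)/k_j}$, so eq. (2) gives the lower bound.

*Signals.* It follows that $\mathcal C$ is the set of limits of sequences $s(w_n)/t_n$. This proves the last claim under (3b).

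Under (3a), eq. (1) gives $\|s\|_6\le C\|s\|$. Also $K=\int(e^s-1-s)p_0\,dx$. Taylor's formula and Hölder's inequality then give, for $\|s\|\le\epsilon$,
$$\|e^s-1-s\|\le C\|s\|^2,\qquad \bigl|K-\tfrac12\|s\|^2\bigr|\le C\|s\|^3.\tag{9}$$
If $e^{s(w_n)}\to1$ in $\mathcal H$, then $s(w_n)\to0$, by continuity and the compactness of $W$. The first bound in eq. (9) completes the proof. (Q.E.D.)

### 5.4 First Preparation: The Likelihood

In this subsection and the next, $q_n$ has signal $\theta$ at either scale $t_n$. Put
$$v_n(w)=\frac{s(w)}{t_n},\qquad Q_n(w)=\frac{K_n(w)}{t_n^2}+\frac12\|\theta\|^2,\qquad Q(v)=\frac12\|v-\theta\|^2.$$
The following lemma is a quadratic approximation of the kind used by Gassiat (2002) and Liu and Shao (2003).

**Lemma 4.** *(a) For each $R$, the supremum of $|Q_n(w)-Q(v_n(w))|$ over $\{\|v_n(w)\|\le R\}$ tends to zero in probability.*

*(b) With probability tending to one, $Q_n(w)\ge c\|v_n(w)\|^2-C$ for all $w\in W$.*

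*(c) $0\le\mathcal F-nL_n(\hat w)=O_p(\log n)$.*

*Proof.* For $G\in\mathcal H$ we have $\int Gq_n=\int Gp_0+\langle G,\eta_n\rangle$. Hence $\int|G|q_n\le2\|G\|$ for large $n$.

The function $A=\sum_{\alpha,\nu}2^{|\nu|}|a_{\alpha\nu}|$ lies in $L^6(p_0)$. It bounds both $|a_\alpha(x,u)|$ and its Lipschitz constant in $u$. Since $\int A^3q_n\le2\|A\|_6^3$,
$$P_nA^3=O_p(1),\qquad \max_iA(X_i)=O_p(n^{1/3}).\tag{10}$$
The standard deviation of $P_na_{\alpha\nu}$ is at most $\sqrt{2/n}\,\|a_{\alpha\nu}\|_6$. Summing over $\nu$ and using $\|a_\alpha(u)\|\ge c$, we obtain, uniformly on $W$,
$$P_ns=\int s\,p_0\,dx+\langle s,\eta_n\rangle+\|s\|\,O_p(n^{-1/2}).\tag{11}$$

Under (3a), we have $K_n=-P_ns$ and $\int sp_0\,dx=-K$. Eq. (9) and compactness give $K\ge c\|s\|^2$ on $W$. Since $t_n\sqrt n\to\infty$, eqs. (9) and (11) prove (a) and (b).

Under (3b), we have $K_n=-P_n\log(1+s)$ and $\int sp_0\,dx=0$. Write $a=a_\alpha(u)$, and let $a_-$ be its negative part. For fixed $u$, the weak law for triangular arrays gives $P_na^2\to\|a\|^2$ and $P_na_-^2\to\|a_-\|^2$, because $\int|a|^3q_n$ is bounded. The convergence is uniform in $u$, because the Lipschitz constants are $O(P_nA^2)=O_p(1)$.

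On $\{\|v_n\|\le R\}$, eq. (10) gives $\max_i|s(X_i,w)|=o_p(1)$ uniformly. Therefore
$$K_n=-P_ns+\tfrac12P_ns^2+O_p(t_n^3),$$
and (a) follows from eq. (11).

Each $a_\alpha(u)$ is nonzero with mean zero, so $\|a_-\|\ge c$ by compactness. The inequality $\log(1+y)\le y-y_-^2/2$, used by Gassiat (2002), gives $K_n\ge c\|s\|^2-P_ns$ with probability tending to one. With eq. (11), this proves (b).

For (c), the lower bound is immediate. By (b), $\|s(\hat w)\|=O_p(t_n)$. Write $\hat w=g_\alpha(\hat u)$ and consider the points of the cube within $1/n$ of $\hat u$. There $s(X_i,\cdot)$ varies by at most $CA(X_i)/n$, and $\max_i|s(X_i,\cdot)|=o_p(1)$. Hence $nL_n$ varies by $O_p(1)$. This set has $u^hdu$-measure at least $cn^{-C}$, so eq. (2) proves (c). (Q.E.D.)

### 5.5 Second Preparation: The Integrals

For $b\ge0$, put
$$\Phi_n(b)=-\frac1{\log n}\log\int n^{-bQ_n(w)}\varphi(w)dw,\qquad \Phi(b)=\min_i\{\lambda_i+bD_i(\theta)\}.$$

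**Lemma 5.** *The following limits hold in probability.*

*(a) $\int Q_ne^{-Q_n}\varphi\,dw\big/\int e^{-Q_n}\varphi\,dw\to\ell_W(\theta)$.*

*(b) For $b>0$, $\Phi_n(b)\to\Phi(b)$. If $\Phi$ is differentiable at $b$, then also $\Phi_n'(b)\to\Phi'(b)$.*

*(c) $\min_wQ_n(w)\to D_J(\theta)$.*

*Proof.* (a) Divide both integrals by $t_n^{2\lambda}|\log t_n|^{m-1}$. By Lemma 2, the normalized prior mass of $\{\|v_n\|\le R\}$ is bounded. On this set, Lemma 4(a) lets us replace $Q_n$ by $Q(v_n)$ at a cost $o_p(1)$.

Outside this set, by Lemma 4(b), the integrands before and after the replacement are at most $Ce^{-R}e^{-\|v_n\|}$ in absolute value, with $C$ independent of $R$. Apply Lemma 2 and let $R\to\infty$.

(b) Note that $\Phi(b)=\min_v\{\Lambda(v)+bQ(v)\}$. Since $t_n^2=n^{-1+o(1)}$, Lemma 3 gives $\varphi\{v_n\in B(v,\delta)\}=n^{-\Lambda(v)+o(1)}$ for small $\delta$. Restricting the integral to such a ball around a minimizer, and then letting $\delta\to0$, gives $\Phi_n(b)\le\Phi(b)+o_p(1)$.

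For the reverse inequality, Lemma 4(b) lets us discard $\{\|v_n\|>R\}$ for a large $R$. The remaining values of $v_n$ lie in the compact set
$$\{\tau a_\alpha(u):\tau\ge0,\ u\in[0,1]^d,\ \alpha\text{ arbitrary}\}\cap\overline{B(0,R)},\tag{12}$$
which does not depend on $n$. Cover it by finitely many balls from Lemma 3 on which $Q$ varies by at most $\varepsilon$. The ball centered at $v$ contributes at most $n^{-\Lambda(v)-bQ(v)+b\varepsilon+o_p(1)}$. Letting $\varepsilon\to0$ proves $\Phi_n(b)\to\Phi(b)$.

Each $\Phi_n$ is concave, so its derivative lies between its left and right difference quotients. This gives the convergence of derivatives.

(c) Use the same cover. For large $n$, the range of $v_n$ misses the balls with centers outside $\mathcal C$. It eventually meets any given ball with center in $\mathcal C$. Hence $\min Q_n\to\min_{\mathcal C}Q=D_J(\theta)$. (Q.E.D.)

### 5.6 Proof of Theorem 1

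Here $nK_n=(Q_n-\frac12\|\theta\|^2)\log n$. The posterior at $\beta=1/\log n$ is therefore proportional to $e^{-Q_n}\varphi$. The three formulas are Lemma 5(a), Lemma 5(b) with $b=1$, and Lemma 5(c). (Q.E.D.)

### 5.7 Proof of Theorem 2

The claim about $\ell_F$ holds because $\operatorname{supp}\mu\subset\mathcal C_1$. For $\ell_W$, we first show that, for $\mu$-almost every $\theta$, there is an integer $\kappa\in\{1,\dots,d\}$ such that
$$\lim_{r\to0}r^{-\kappa}\mu(B(\theta,r))\in(0,\infty).\tag{13}$$

Each map in eq. (8) is analytic. Off a null set, it therefore has a constant rank $\kappa\in\{1,\dots,d\}$. By the rank theorem, it is locally a submersion onto a smooth graph over an open subset of $\mathbb R^\kappa$. Hence $\mu$ is a countable sum of measures $\mu_l$, each carried by such a graph $S_l$ and absolutely continuous with respect to its surface measure.

By Lebesgue's differentiation theorem on $S_l$, the restriction of $\mu$ to $S_l$ has a finite $\kappa$-density at almost every point of $S_l$. This density is positive $\mu_l$-almost everywhere, since $\mu\ge\mu_l$.

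For the rest of $\mu$ we use Federer (1969, 2.10.19(4)): a finite Borel measure on a metric space that gives no mass to a Borel set $S$ has $\kappa$-density zero at almost every point of $S$, with respect to $\kappa$-dimensional Hausdorff measure. Applied in bounded sets to the restriction of $\mu$ to the complement of $S_l$, this proves eq. (13).

By homogeneity,
$$\ell_W(t\theta)=\frac{\int G_1(t\|v-\theta\|)\mu(dv)}{\int G_0(t\|v-\theta\|)\mu(dv)},\qquad G_j(r)=(r^2/2)^je^{-r^2/2}.\tag{14}$$
Each integral, multiplied by $t^\kappa$, equals
$$-\int_0^\infty G_j'(r)\,t^\kappa\mu(B(\theta,r/t))\,dr.$$
Eq. (13) and homogeneity give $\mu(B(\theta,r))\le Cr^\kappa(1+r)^{2\lambda}$, so dominated convergence applies. The ratio tends to
$$\frac{\int_0^\infty G_1(r)r^{\kappa-1}dr}{\int_0^\infty G_0(r)r^{\kappa-1}dr}=\frac\kappa2 .$$
(Q.E.D.)

### 5.8 Proof of Theorem 3

For a sequence as in the definition of faithfulness, $s(w_n)/t_n$ stays in a compact set of the form (12). Hence every subsequence has a further subsequence with a signal in $\mathcal C$. Theorem 1 holds along subsequences, with the same proof. By Lemma 3, condition (i) is therefore equivalent to $\ell_W=\ell_F$ on $\mathcal C$.

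Put $Z_0=\int e^{-\|v\|^2/2}d\mu$. For $t>0$, homogeneity gives
$$\int e^{-t^2\|v-\theta\|^2/2}\mu(dv)=Z_0\,t^{-2\lambda}\exp\{\psi_\theta(t)-\tfrac12t^2\|\theta\|^2\}.\tag{15}$$
Applying $-\frac t2\frac d{dt}\log$ to both sides and using eq. (14), we obtain
$$\ell_W(t\theta)=\lambda+\tfrac12t^2\|\theta\|^2-\tfrac12t\,\psi_\theta'(t).\tag{16}$$

*(ii) is equivalent to (iii).* Condition (ii) says that the image of $\mu$ under $v\mapsto\|v-\theta\|^2/2$ is the same for each $\theta\in\mathcal C$ as for $\theta=0$. The left side of eq. (15) is the Laplace transform of this image. By uniqueness of Laplace transforms, (ii) holds if and only if $\psi_\theta(t)=t^2\|\theta\|^2/2$ for all $\theta\in\mathcal C$ and $t>0$. By analyticity, this is (iii).

*(i) implies (iii).* Let $\theta\in\mathcal C$. We have $D_i(t\theta)=t^2D_i(\theta)$, and $D_i(\theta)=0$ exactly when $\lambda_i\ge\Lambda(\theta)$. Hence $\ell_F(t\theta)=\Lambda(\theta)$ for all large $t$.

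By (i), the right side of eq. (16) is then constant for large $t$. Being analytic, it is constant on $\mathbb R$, and its value at $t=0$ is $\lambda$. Thus $\psi_\theta'(t)=t\|\theta\|^2$, which is (iii).

*(ii) and (iii) imply (i).* Condition (ii) gives $\mathcal C\subset\operatorname{supp}\mu\subset\mathcal C_1$. So $J=1$ and $\ell_F=\lambda$ on $\mathcal C$. Condition (iii) and eq. (16) give $\ell_W=\lambda$ on $\mathcal C$.

In this case $2\lambda$ is an integer by Theorem 2. Since $\mu$ is carried by $\mathcal C$ and satisfies (ii), the usual covering argument gives $\dim\mathcal C=2\lambda$.

*All signals.* Suppose that $\ell_W=\ell_F$ for every $\theta$ with mean zero. Then $J=1$, so $\ell_F(t\theta)=\lambda+t^2D_1(\theta)$. By eq. (16) and analyticity, $\psi_\theta(t)$ is a multiple of $t^2$ on $\mathbb R$.

The elements of $\mathcal C$ have mean zero, so every continuous linear functional is centered normal under $\gamma$. The support of a centered Gaussian measure is a closed linear space, and here this support is $\mathcal C$. Its closed unit ball lies in the compact set (12), so $\mathcal C$ is finite-dimensional. By (iii), $\gamma$ is standard normal on $\mathcal C$. Hence $\mu$ is a multiple of Lebesgue measure.

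Conversely, for such $\mathcal C$ and $\mu$, both functions in eq. (7) equal $\frac12\dim\mathcal C+D_1(\theta)$. (Q.E.D.)

### 5.9 Proof of Theorem 4

Here $nK_n=(Q_n-\frac12\|\theta\|^2)(\log n)^2$. The posterior at $\beta=1/\log n$ is proportional to $n^{-Q_n}\varphi$, so
$$\mathrm{WBIC}-nL_n(\hat w)=\{\Phi_n'(1)-\min Q_n\}(\log n)^2.$$
By assumption, $\Phi$ is differentiable at $1$, with $\Phi'(1)=D_i(\theta)$. Lemmas 5 and 4(c) give both formulas. The bounds on the coefficient follow from $\mathcal C_i\subset\mathcal C_J$ and $\lambda_i+D_i\le\lambda_J+D_J$.

If $J\ge2$, take $\theta\in\mathcal C\setminus\mathcal C_1$. Scale it so that $D_1(\theta)$ has any prescribed value in $(0,\lambda_2-\lambda_1)$. Then $i=1$ is the only minimizer, and $D_J(\theta)=0$. Lemma 3 provides a realizable sequence with this signal. (Q.E.D.)

### 5.10 Proof of Corollary 1

Assume that WBIC is faithful. We use two consequences of (iii). First, the mean of $\gamma$ is orthogonal to $\mathcal C$ and lies in its closed span, so it is zero. Second, by Bessel's inequality and $\int\|v\|^2d\gamma=2\lambda$, there are at most $2\lambda$ orthonormal vectors $e$ with $\int\langle e,v\rangle^2d\gamma=1$.

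(a) Let $b_i^*$ be the component means of $p_0$. Let $\zeta(x)$ be the polynomial whose mean under $\mathcal N(b,1)$ is $\prod_i(b-b_i^*)^2$. Then $\langle\zeta,s(w)\rangle\ge0$ for all $w$, so $\langle\zeta,\cdot\rangle\ge0$ on $\mathcal C$.

This functional is positive at $\mathcal N(b,1)/p_0-1\in\mathcal C$ when $b$ differs from all the $b_i^*$. Since $\operatorname{supp}\gamma=\mathcal C$, the mean of $\gamma$ is not zero, a contradiction.

(b) Let $\varepsilon$ denote the residual under $p_0$. Identify an $N\times M$ matrix $\Delta$ with $\varepsilon^\top\Delta x\in\mathcal H$, which is an isometry for the Frobenius norm. If $\Delta$ is the change in the regression matrix, then
$$s(w)=\varepsilon^\top\Delta x-\tfrac12|\Delta x|^2=\Delta+O(\|\Delta\|^2),\qquad\|s(w)\|\ge\|\Delta\|.\tag{17}$$
By using a spare unit, we see that $\mathcal C$ contains the $MN$ matrix units. Hence $\dim\mathcal C=2\lambda\ge MN$.

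Now choose bases in which the regression matrix of $p_0$ is $\operatorname{diag}(I_{H_0},0)$. By taking Schur complements, the lower right block of every element of $\mathcal C$ has rank at most $H-H_0$. So $\mathcal C$ lies in a proper algebraic subset of $\mathbb R^{MN}$, a contradiction.

(c) For small $b$, put $e_b=\varepsilon\tanh(b\cdot x)$. With two spare units, $\mathcal C$ contains every linear combination of two such functions. By polarization, $\int\langle e,v\rangle^2d\gamma=\|e\|^2$ on the span of all the $e_b$. This span is infinite-dimensional, a contradiction. (Q.E.D.)

### 5.11 Proof of Corollary 2

The proof that (i) implies (iii) used only large $t$. Hence some $\theta\in\mathcal C$ with $\|\theta\|\ge1$ has $\ell_W(\theta)\ne\ell_F(\theta)$.

As a competitor, take an exponential family through $p_0$ with $k$ bounded, centered, linearly independent statistics and the uniform prior on a ball. Let $V$ be the span of the statistics. Both limiting penalties of this model equal
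$$\tfrac k2+\tfrac12\operatorname{dist}(\theta,V)^2.$$
Since $\dim\mathcal H=\infty$ and $\|\theta\|\ge1$, these values are dense in $[1/2,\infty)$. As $\ell_F(\theta)\ge\lambda>1/2$, one of them lies strictly between $\ell_W(\theta)$ and $\ell_F(\theta)$. Apply Theorem 1 to both models. (Q.E.D.)

### 5.12 Proof of Corollary 3

The coefficients in $\mathcal F^*$ sum to one, so we may subtract $nL_n(w_0)$ and work with $K_n$.

At scale $(\log n)/\sqrt n$, the signal of $q_n$ is zero. Lemma 5(a) at that scale gives
$$\mathbb E_w^{1/(\log n)^2}[nK_n]=(\lambda+o_p(1))(\log n)^2.$$

At scale $\sqrt{(\log n)/n}$, we have $\mathbb E_w^b[nK_n]=(\Phi_n'(b)-\frac12\|\theta\|^2)\log n$. On $[1/\log n,1]$, the decreasing function $\Phi_n'$ lies between $\min Q_n$ and $\Phi_n'(1/\log n)$. Both are $O_p(1)$ by Lemma 5. Hence the second term of $\mathcal F^*$ is $(\lambda+o_p(1))\log n$.

For fixed $\varepsilon>0$, monotonicity also gives
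$$\frac1T\sum_{l=1}^T\Phi_n'(l/T)=\Phi_n(1)-\Phi_n(\varepsilon)+(\varepsilon+1/T)\,O_p(1),$$
where the $O_p(1)$ bound does not depend on $\varepsilon$. Letting $n\to\infty$ and then $\varepsilon\to0$, the left side tends to $\Phi(1)-\Phi(0)=\ell_F(\theta)-\lambda$. If $J=1$, then $\Phi_n'(1)$ already has this limit. Theorem 1 completes the proof. (Q.E.D.)

## 6 Three Examples in Model Selection

### 6.1 Reduced Rank Regression

Consider rank one against rank zero, with inputs and noise as in Corollary 1. The regression matrix is $ba^\top$, where $a\in\mathbb R^M$, $b\in\mathbb R^N$ and $M\le N$. Let the prior be smooth, positive and rotation invariant on a ball.

The prior mass of $\{|a||b|\le t\}$ is $t^{M+o(1)}$, so $\lambda=M/2$, as in Aoyagi and Watanabe (2005). By eq. (17), $\mathcal C$ is the set of matrices of rank at most one, and $\mu$ is invariant under $O(N)\times O(M)$. This group is transitive on the unit vectors of $\mathcal C$. Hence $J=1$, and $\gamma$ is the law of $\omega z^\top$, where $\omega$ is uniform on $S^{N-1}$ and $z\sim\mathcal N(0,I_M)$ is independent of it.

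Let $q_n$ have rank one, with Kullback–Leibler divergence $y(\log n)/n$ from $p_0$. Then $y=\|\theta\|^2/2$ and $\psi_\theta(t)=\log\Psi(t^2y)$, where
$$\Psi(y)=\mathbb E\,e^{y\omega_1^2}=\sum_{j\ge0}\frac{(1/2)_j}{(N/2)_j}\frac{y^j}{j!}$$
and $(\cdot)_j$ is the rising factorial. Theorem 1 and eq. (16) give
$$\frac{\mathcal F-nL_n(w_0)}{\log n}\to\frac M2-y,\qquad \frac{\mathrm{WBIC}-nL_n(w_0)}{\log n}\to\frac M2-\frac{y\Psi'(y)}{\Psi(y)}.$$
The function $y\Psi'/\Psi$ is increasing, and it is smaller than $y$ when $N\ge2$. So WBIC requires a stronger signal than $\mathcal F$ does.

Take $M=N=6$, the dimensions in the experiment of Watanabe (2013). Summing the series gives $y\Psi'/\Psi\approx2.73$, $2.996$ and $3.09$ at $y=5.5$, $5.8$ and $5.9$.

| Criterion | Selects rank one when |
|---|---|
| Bayes free energy | $y>3$ |
| BIC with the model dimension $11$ | $y>5.5$ |
| WBIC | $y>5.8$ (approximately) |

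In this comparison, the limiting threshold of WBIC is farther from the Bayes threshold than that of BIC.

### 6.2 Normal Mixture

Consider $(1-a)\mathcal N(b_1,1)+a\mathcal N(b_2,1)$ with a smooth positive prior on $[0,1]\times[-B,B]^2$, and let $p_0=\mathcal N(0,1)$. In terms of the Hermite polynomials $H_j$, which satisfy $\|H_j\|^2=j!$,
$$s=\sum_{j\ge1}\frac{m_j}{j!}H_j,\qquad m_j=(1-a)b_1^j+ab_2^j,\qquad m_2=m_1^2+a(1-a)(b_1-b_2)^2.$$
Let $P=\{y_1H_1+y_2H_2:y_2\ge0\}$. We compute $\Lambda$ by Lemma 3.

The coordinates $(a,m_1,b_1-b_2)$ have unit Jacobian. The set $\{|m_1|\le Ct,\ m_2\le Ct\}$ therefore has prior mass $O(t^{3/2})$, because $\int_0^1\{a(1-a)\}^{-1/2}da<\infty$. Thus $\Lambda\ge3/4$ everywhere.

Given a point of $P$, take $a\in[1/3,2/3]$, $m_1/t$ near $y_1$, and $a(1-a)(b_1-b_2)^2/(2t)$ near $y_2$. This set has mass at least $ct^{3/2}$, and on it the terms with $j\ge3$ are $O(t^{3/2})$. Thus $\Lambda=3/4$ on $P$, in agreement with the RLCT of Aoyagi (2010).

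If $|b_1|,|b_2|\le\rho$, then $|m_j|\le\rho^{j-2}m_2$ for $j\ge3$. So if $s/t$ is close to a point outside $P$, one of the means must exceed a fixed $\rho>0$ in absolute value. By symmetry, suppose that $|b_2|>\rho$. Then $a=O(t)$, and hence $b_1=O(t)$. This set has mass $O(t^2)$, so $\Lambda\ge1$ outside $P$.

Therefore $\lambda_1=3/4$, $\mathcal C_1=P$ and $\lambda_2\ge1$. Now fix $0<|b|\le B$ and $z>0$, and let
$$q_n=(1-a_n)\mathcal N(0,1)+a_n\mathcal N(b,1),\qquad a_n=z\frac{\log n}{\sqrt n}.$$
Its signal is $\theta=z(e^{bx-b^2/2}-1)\in\mathcal C$, and
$$D_1(\theta)=\frac{z^2}2\Bigl(e^{b^2}-1-b^2-\frac{b^4}2\Bigr).$$
Whenever $D_1(\theta)<1/4$, Theorem 4 gives
$$\mathrm{WBIC}-\mathcal F=(D_1(\theta)+o_p(1))(\log n)^2,\qquad \mathrm{BIC}-\mathcal F=O_p(\log n).$$
The tempered posterior fits only the mean and the variance. WBIC then charges the remaining misfit at the full sample size.

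The same proof, with Krawtchouk polynomials, applies to two-component binomial mixtures with at least three trials and success probabilities bounded away from $0$ and $1$. These models satisfy (3a), so the effect also occurs under the conditions of Watanabe (2013).

### 6.3 A Faithful Model with a Nonlinear Tangent Cone

Let $x\in\mathbb R^4$ be normal with identity covariance and mean $\rho(\omega,1)/\sqrt2$, where $|\rho|\le1$ and $\omega\in S^2$. Parametrize $\omega$ by spherical coordinates with polar angle $\vartheta$, and take $\varphi\propto\rho^2\sin\vartheta$. Let $p_0$ have mean zero.

Then $\lambda=3/2$, and $\mathcal C$ is the cone $v_1^2+v_2^2+v_3^2=v_4^2$. Under $\gamma$, the direction $\omega$ is uniform and independent of $\rho=\pm|z|$, where the sign is fair and $z\sim\mathcal N(0,I_3)$.

For $\theta=(\omega',1)/\sqrt2$ we have
$$\langle\theta,v\rangle=\rho\,\frac{1+\omega\cdot\omega'}2 .$$
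By Archimedes' theorem, the second factor is uniform on $[0,1]$. So $\langle\theta,v\rangle$ is $|z|$ times an independent uniform variable on $[-1,1]$. By the same theorem, this is the law of $z_1$. Thus (iii) holds and WBIC is faithful.

The uniformity of this cone is due to Preiss (1987) and Kowalski and Preiss (1987). The example shows that condition (ii) cannot be replaced by linearity of $\mathcal C$.

## 7 Discussion

### 7.1 Fixed and Moving True Distributions

The results do not contradict Watanabe (2013), whose theorem concerns a fixed true distribution. They show that its convergence is not uniform near most of the standard singularities. Our statements are asymptotic, and they give no error bounds at a particular sample size.

The formula for $\ell_F$ is a local form of the competition between fit and RLCT that is familiar from Bayesian phase transitions (Watanabe 2018). Here the competing phases are cones attached to a single distribution. The formula for $nL_n(\hat w)$ is the analogue of the theorem of Chernoff (1954).

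### 7.2 Other Ways to Evaluate the Free Energy

Changing the temperature to $\beta_0/\log n$ cannot help. At a fixed true distribution the penalty becomes $\lambda/\beta_0$, which forces $\beta_0=1$. Corollary 3 instead combines two known devices: Watanabe's two-temperature estimate of $\lambda$, and thermodynamic integration (Friel and Pettitt 2008).

The order in Theorem 4 is the largest possible when $\mathcal F-nL_n(\hat w)=O_p(\log n)$. Indeed, the function $\beta\mapsto-\log\int e^{-\beta n(L_n-L_n(\hat w))}\varphi\,dw$ is increasing, concave and zero at zero. So for every sample with $n\ge3$,
$$0\le\mathrm{WBIC}-nL_n(\hat w)\le(\mathcal F-nL_n(\hat w))\log n .$$

### 7.3 Geometric Measure Theory and Statistics

Tangent measures, and the study of uniform measures through Gaussian integrals, come from Preiss (1987). In Euclidean space, the integrality of the dimension of a uniform measure is a theorem of Marstrand (1964). We gave a separate argument because $\mathcal C$ may span an infinite-dimensional space.

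When the span is finite-dimensional, known classifications apply to WBIC through Theorem 3. If $\lambda\le1$, faithfulness forces $\mathcal C$ to be linear (Preiss 1987). If $\mathcal C$ has codimension one in its span, faithfulness forces it to be the product of the cone of Section 6.3 and a linear space (Kowalski and Preiss 1987). Nimer (2016) constructed further uniform cones in higher codimension.

## 8 Conclusion

We determined the limits of WBIC and the Bayes free energy at the scale where model selection changes its decision. They agree for all realizable alternatives exactly when the tangent measure of the prior is uniform on the tangent cone. When the RLCT depends on the direction, the error of WBIC can reach order $(\log n)^2$, exceeding that of BIC.
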